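# The cost of computing small p-values for the adaptive sum-of-powers test

Claude

*Autonomous unpublished manuscript*

## Summary

The adaptive sum-of-powers test is often used at significance levels too small for plain simulation. For a fixed set of powers and a normal null distribution with known covariance matrix, we ask whether p-values down to $\alpha$ can be estimated to a given relative accuracy at a cost polynomial in the dimension and in $\log(1/\alpha)$. This is possible for the powers $1$, $2$ and $\infty$. We show that including any other positive integer power makes the problem NP-hard under randomized reductions. Our main result is that the obstacle disappears if the covariance matrix has a bounded condition number. A polynomial number of real arithmetic operations then suffices at every threshold, for odd and even powers, without sparsity or mixing assumptions. The degree of the polynomial depends on the powers and on the condition number.

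*Some key words*: Computational complexity; Importance sampling; Log-concave density; Rare-event simulation; Sum-of-powers test.

## 1. Introduction

In genetic association studies a test is repeated over many genes or variants, and only p-values of order $10^{-6}$ or less count as evidence. A popular choice is the adaptive sum-of-powers test (Pan et al., 2014; Xu et al., 2016). It sums the $\gamma$th powers of $p$ mean differences for several values of $\gamma$ and takes the most significant result. Xu et al. (2016) recommended the powers $1,\ldots,6,\infty$ and derived the limiting null distribution. A limit theorem, however, does not control the relative error of a small p-value, and simulation needs about $1/\alpha$ draws to resolve a p-value of size $\alpha$. Special methods avoid this cost for the sum, the sum of squares and the maximum. It is natural to ask whether equally efficient methods exist for the intermediate powers, which are what distinguishes the test.

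In this paper we answer the question for a normal null distribution with known covariance matrix. If the condition number is at most $\kappa\geq2$, the p-value of the adaptive test can be estimated to relative error $\epsilon$, down to level $\alpha$, in

$$(p/\epsilon)^C\{\log(1/\alpha)\}^{\kappa^C}$$

operations, where $C$ depends only on the set of powers. The cost is therefore polynomial under the eigenvalue condition that Xu et al. (2016) imposed for their limit theory, and their mixing condition is not needed. If the upper bound on the eigenvalues is dropped, a single finite power above two makes the problem NP-hard under randomized reductions.

The difficulty is that a sum of cubes or higher powers has no moment generating function. It may be large because many components move slightly, because a correlated cluster moves a long way, or both. Our algorithm does not need to know which. It replaces the indicator of the tail by a weight that decays exponentially below the threshold. We show that one decay rate meets two opposing requirements. It is fast enough that the tail keeps a fixed share of the weighted mass, and slow enough that the weighted density is log-concave in all but a bounded number of components.

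## 2. Some existing methods

Suppose that two independent normal samples of sizes $n_1$ and $n_2$ have a known positive-definite covariance matrix $\Sigma=(\sigma_{ij})_{p\times p}$. If their means are equal, then

$$Z=(n_1^{-1}+n_2^{-1})^{-1/2}(\bar X_1-\bar X_2)\sim N(0,\Sigma).$$

The same reference distribution is used when the test is applied to summary statistics (Kwak & Pan, 2016). The sum-of-powers statistics are

$$L_\gamma(z)=\sum_{i=1}^p z_i^\gamma\quad(\gamma=1,2,\ldots),\qquad L_\infty(z)=\max_{1\leq i\leq p}z_i^2/\sigma_{ii}.$$

The statistic $L_1(Z)$ is normal. The distribution of $L_2(Z)$ can be found by numerical inversion (Davies, 1980), and Canonne et al. (2020) studied polynomial-time sampling from quadratic regions. The rejection region of $L_\infty$ is a union of half-spaces, to which the method of Karp & Luby (1983) applies; see Owen et al. (2019).

For the other powers and the adaptive test, the closest work is that of Deng et al. (2022), who developed importance samplers that are much faster than plain simulation. We know of no bound for these or other samplers that is polynomial in both $p$ and $\log(1/\alpha)$. Efficient simulation of heavy-tailed sums has mainly been studied for independent summands (e.g., Asmussen & Kroese, 2006). Gantert et al. (2026) gave large deviation results for sums of independent stretched-exponential vectors. For Gaussian rare events in high dimensions, Wang et al. (2026) analysed importance sampling based on the geometry near the most likely point of the event.

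*Remark 1.* Finding that point can itself be hard. It is NP-hard to maximize a cubic form on a sphere (Nesterov, 2003), or to approximate the $2\to4$ norm of a matrix to inverse-polynomial precision (Barak et al., 2012). Our lower bound starts from Nesterov's construction. The additional work is to cover every power with a correlation matrix, to keep $\alpha$ independent of $p$, and to stop the other powers in the adaptive test from masking the hard one.

## 3. Main results

### 3·1. The computational problem

Fix a finite nonempty set $\Gamma\subset\{1,2,\ldots,\infty\}$. Let $\gamma_u$ be its largest finite element, or $1$ if there is none. For an observed vector $z$, define

$$F_\gamma(t)=\mathrm{pr}\{|L_\gamma(Z)|\geq t\},\qquad T(z)=\min_{\gamma\in\Gamma}F_\gamma\{|L_\gamma(z)|\},\qquad P_\Gamma(z)=\mathrm{pr}\{T(Z)\leq T(z)\}.$$

Then $P_\Gamma(z)$ is the exact p-value of the adaptive test, or of a single test if $|\Gamma|=1$. Each $F_\gamma$ is continuous, so

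$$T(z)\leq P_\Gamma(z)\leq|\Gamma|\,T(z).\tag{1}$$

For $\epsilon,\alpha\in(0,1/10]$, an $(\epsilon,\alpha)$-*estimate* is a random number $\hat P$ such that

$$|\hat P-P_\Gamma(z)|\leq\epsilon\max\{P_\Gamma(z),\alpha\}$$

with probability at least $3/4$. Its relative error is thus at most $\epsilon$ for p-values above $\alpha$. Taking the median of $O\{\log(1/\zeta)\}$ runs raises the probability to $1-\zeta$, and we use this device without comment.

As is usual for Monte Carlo methods, our upper bounds count real arithmetic operations, uniform draws and evaluations of standard functions, including the normal distribution function $\Phi$ and its inverse. Rounding errors are not tracked. Our lower bounds concern ordinary randomized algorithms with rational inputs. Throughout, $|\cdot|$ is the Euclidean norm, and $C,C_1,\ldots$ are constants depending only on $\Gamma$. The value of $C$ may change from line to line.

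### 3·2. Bounded condition number

We need one assumption.

*Condition 1 (Covariance assumption).* For a given $\kappa\geq2$, $\lambda_{\max}(\Sigma)\leq\kappa\lambda_{\min}(\Sigma)$.

The assumption of Xu et al. (2016) that all eigenvalues lie in $[B^{-1},B]$ gives $\kappa=\max(B^2,2)$. Rescaling does not change the p-values, so we take the eigenvalues to lie in $[1,\kappa]$.

Fix a finite $\gamma\geq3$ in $\Gamma$ and a threshold $t$. Write $L=L_\gamma$ and

$$\mu=E\{L(Z)\},\quad \Delta=t-\mu,\quad S(t)=\mathrm{pr}\{L(Z)\geq t\},\quad K=\log(1/\alpha),\quad c_0=9^{-\gamma}/16.$$

**PROPOSITION 1.** *Under Condition 1, $S(t)\geq c_0$ if $\Delta\leq c_0p^{1/2}$, and $S(t)\geq\exp(-\kappa^{C_1}\Delta^{2/\gamma})$ otherwise.*

In the first case plain simulation suffices. In the second, an $\alpha$ below the stated bound can be raised to it without changing $\max\{S(t),\alpha\}$. The case of interest is therefore

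$$\Delta>c_0p^{1/2},\qquad 2\leq K\leq\kappa^{C_1}\Delta^{2/\gamma}.\tag{2}$$

For $\lambda>0$, define the weight

$$w(z)=\min[1,\exp\{\lambda L(z)-\lambda t\}].$$

The next two results establish the two requirements described in § 1.

**PROPOSITION 2.** *There is a constant $C_2$ such that, under Condition 1 and (2), the choice $\lambda=\kappa^{C_2}K/\Delta$ gives*

$$E\{w(Z)\}\leq2c_0^{-1}\{S(t)+\alpha\}.$$

With this $\lambda$, define $\tau$ by $\gamma^2\lambda\tau^{\gamma-2}=1/\kappa$. For $|z_i|\leq\tau$, the curvature of $\lambda z_i^\gamma$ is dominated by that of the normal log density.

**PROPOSITION 3.** *There is a constant $C_3$ such that, under Condition 1 and (2), $\tau\geq\kappa^{-C_3}\Delta^{1/\gamma}$ and, with probability at least $1-\alpha^2$, at most $m=\lceil\kappa^{C_3}\rceil$ of the $|Z_i|$ exceed $\tau$.*

The number $m$ depends neither on the dimension nor on the level. This leads to the following algorithm for $S(t)$, in which $\phi_\Sigma$ is the density of $Z$.

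*Step 1.* Let $M=(6\kappa K)^{1/2}$ and $\ell=(m\gamma^2\lambda M^{\gamma-2})^{-1/2}$. Divide $[-M,M]$ into the central interval $|x|\leq\min(\tau,M)$ and at most $2\lceil M/\ell\rceil$ outer intervals of length at most $\ell$. List all boxes $R$ that are products of $p$ of these intervals, with at most $m$ outer factors.

*Step 2.* For each $R$, obtain $L_R$ from $L$ by replacing $z_i^\gamma$, on each outer interval, with its tangent at the midpoint. Put $w_R=\min\{1,\exp(\lambda L_R-\lambda t)\}$. On $R$, the function $\phi_\Sigma w_R$ is a minimum of two log-concave functions, and so is log-concave.

*Step 3.* Use log-concave integration and sampling to estimate $J_R=\int_R\phi_\Sigma w_R$ and the mean $u_R$ of $I(L\geq t)/w_R$ under the density $\phi_\Sigma w_R/J_R$ on $R$. Return $\sum_R\hat J_R\hat u_R$.

Combining this algorithm with a search for the critical values gives our main result.

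**THEOREM 1.** *Under Condition 1, for every $z$, an $(\epsilon,\alpha)$-estimate of $P_\Gamma(z)$ can be computed in at most*

$$(p/\epsilon)^C\{\log(1/\alpha)\}^{\kappa^C}$$

*operations. If $\log(1/\alpha)\leq\kappa^{-C}p^{1/\gamma_u}$, then Step 1 produces a single box and $(p/\epsilon)^C$ operations suffice.*

*Remark 2.* Smoothed indicators are familiar in reliability analysis (e.g., Papaioannou et al., 2016), and Koehler et al. (2022) used a grid over a few unfavourable directions to sample Ising models. Here those directions are not known in advance, and Propositions 2 and 3 are needed to control their number. The proof of Proposition 2 perturbs $Z$ by a small amount of normal noise, a device that Kane (2011) used for polynomial threshold functions.

*Remark 3.* Theorem 1 covers the autoregressive matrix $(0{\cdot}6^{|i-j|})$ used by Xu et al. (2016), with $\kappa=16$ for all $p$. It gives no polynomial bound for compound symmetry, where $\kappa$ grows with $p$, and it does not concern permutation p-values. The constants are large and we report no numerical experiments, so we make no claim about practical speed.

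### 3·3. Arbitrary covariance matrices

Three powers need no eigenvalue condition. The next result is close to the known results in § 2 and is included to complete the classification.

**PROPOSITION 4.** *If $\Gamma\subset\{1,2,\infty\}$, then for every positive-definite $\Sigma$ an $(\epsilon,\alpha)$-estimate can be computed in $\{p\epsilon^{-1}\log(1/\alpha)\}^C$ operations.*

For every other $\Gamma$, the p-value can encode the clique problem.

**THEOREM 2.** *Suppose that $\Gamma$ contains a finite $\gamma\geq3$. There is a constant $C$ with the following property. Take a graph with $v\geq C$ vertices and at least one edge, and integers $3\leq k\leq v$ and $N\geq v^C$. In randomized time polynomial in $N$ one can construct rational $\Sigma$, $z$ and $\alpha$ such that:*

(i) *$N\leq p\leq2N$ and $\log(1/\alpha)\leq v^C$;*

(ii) *$\Sigma$ is a correlation matrix with $\lambda_{\min}(\Sigma)\geq3/4$ and $|\sigma_{ij}|\leq1/4$ for $i\neq j$;*

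(iii) *with probability at least $0{\cdot}99$, $P_\Gamma(z)\geq\alpha$ if the graph has a clique of size $k$, and $P_\Gamma(z)\leq\alpha/2$ if it does not.*

These matrices satisfy every part of the covariance assumption of Xu et al. (2016) except the upper bound on the eigenvalues. The randomized exponential time hypothesis states that, for some $a>0$, no randomized algorithm solves 3-satisfiability with $n$ variables in time $O(2^{an})$. It excludes time $\exp\{o(v)\}$ for the clique problem (Impagliazzo et al., 2001).

**COROLLARY 1.** *Suppose that $\Gamma$ contains a finite $\gamma\geq3$, and consider $(1/10,\alpha)$-estimates for arbitrary correlation matrices. Unless $\mathrm{NP}\subset\mathrm{BPP}$, they cannot be computed in time polynomial in $p$ and $\log(1/\alpha)$. Under the randomized exponential time hypothesis, there is $c>0$ such that they cannot be computed:*

(i) *in time $p^{O(1)}\{\log(1/\alpha)\}^{\kappa^c}$, with $\kappa$ as in Condition 1; or*

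(ii) *in time polynomial in $p$ for all $\alpha\geq\exp\{-(\log p)^{1/c}\}$.*

Under this hypothesis, the exponent $\kappa^C$ in Theorem 1 cannot be replaced by $\kappa^{o(1)}$. Part (ii) should be compared with plain simulation, which is polynomial when $\alpha$ is a fixed negative power of $p$.

*Remark 4.* Condition 1 does not make every additive statistic easy. Take a graph on $p$ vertices with maximum degree three, edge set $\mathcal E$ and adjacency matrix $G$, and let $\Sigma=I-G/6$, so that $\kappa=3$. The sum $\sum_i|Z_i|$ is the maximum of $2^p$ centred normal variables. Their largest variance is $s^2=p+(2b-|\mathcal E|)/3$, where $b$ is the size of a maximum cut. Its tail at $t$ therefore lies between $\Phi(-t/s)$ and $2^p\Phi(-t/s)$. When $t^2$ is a large multiple of $p^3$, a constant-factor estimate of this tail determines $b$, which is NP-hard to compute (Yannakakis, 1978).

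## Supplementary material

### S1. Standard results

We use the following published results.

(F1) A polynomial $Y$ of degree at most $\gamma$ in jointly normal variables satisfies $E(Y^4)\leq9^\gamma\{E(Y^2)\}^2$ (Janson, 1997, Ch. 5).

(F2) Let $g$ be a standard normal vector. Then $\mathrm{var}\{f(g)\}\leq E|\nabla f(g)|^2$ for smooth $f$. For $x>0$, the bound $\exp(-x^2/2)$ holds for $\mathrm{pr}\{f(g)>Ef(g)+x\}$ if $f$ is 1-Lipschitz, and for $\mathrm{pr}\{\mathrm{dist}(g,\mathcal A)>x\}$ if $\mathrm{pr}(g\in\mathcal A)\geq1/2$ (Ledoux, 2001).

(F3) Let $\log f$ be concave and $\Lambda$-Lipschitz on $[0,1]^p$. With a number of operations and evaluations of $f$ polynomial in $p$, $\Lambda$ and $1/\epsilon$, one can estimate $\int f$ to relative error $\epsilon$ with probability $3/4$. At the same cost one can sample from a law within total variation distance $\epsilon$ of the density $f/\int f$ (Applegate & Kannan, 1991; Lovász & Vempala, 2006).

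If $Y$ in (F1) has mean zero and variance one, Hölder's inequality gives $E|Y|\geq3^{-\gamma}$, so $E(Y_+)\geq3^{-\gamma}/2$. The Paley–Zygmund inequality for $Y_+$ then shows that every polynomial in (F1) satisfies

$$\mathrm{pr}\{Y\geq E(Y)+c_0\,\mathrm{sd}(Y)\}\geq c_0.\tag{S1}$$

In §§ S2–S3, $a\lesssim b$ means $a\leq\kappa^Cb$. Since $\kappa\geq2$, this notation absorbs constant factors.

### S2. Proofs of Propositions 1–3

Let $V(z)=(\sum_iz_i^{2\gamma-2})^{1/2}$. We first show that, for $a\in\mathbb R^p$ and $\eta>0$,

$$\mathrm{sd}\{L(a+\eta Z)\}\geq\max\{\eta^\gamma p^{1/2},\ \eta V(a)\}.\tag{S2}$$

Write $Z=Y+g$, where $Y\sim N(0,\Sigma-I)$ and $g\sim N(0,I)$ are independent. Given $Y$, the terms $(b_i+\eta g_i)^\gamma$, with $b_i=a_i+\eta Y_i$, are independent. In the Hermite expansion of such a term, the coefficient of degree $\gamma$ is $\eta^\gamma$ and that of degree one is $\gamma\eta E\{(b_i+\eta g_i)^{\gamma-1}\mid Y\}$. The latter is at least $\eta|b_i|^{\gamma-1}$ in absolute value, because the nonzero terms in its binomial expansion have the same sign. The conditional variance is thus at least $\eta^{2\gamma}p$ and at least $\eta^2\sum_ib_i^{2\gamma-2}$. Taking expectations and using Jensen's inequality gives (S2).

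*Proof of Proposition 1.* The first claim follows from (S1) and (S2) with $a=0$ and $\eta=1$.

For the second, let $L'=\sum_{i\geq2}Z_i^\gamma$. Given the other components, $Z_1$ is normal with variance at least one and with a mean $U$ satisfying $E(U^2)\leq\kappa$. By (S1) and Chebyshev's inequality, the event

$$\{L'\geq E(L'),\ U\geq-(2\kappa/c_0)^{1/2}\}$$

has probability at least $c_0/2$. On this event, $L(Z)\geq t$ whenever $Z_1\geq\{\Delta+E(Z_1^\gamma)\}^{1/\gamma}$. Hence $S(t)\geq(c_0/2)\Phi(-\Delta^{1/\gamma}-C\kappa^{1/2})$. Since $\Delta\geq c_0$, the claim follows. □

*Proof of Proposition 2.* We show that a small perturbation, which preserves the law of $Z$, raises a large value of $L$ by a definite amount with probability at least $c_0$.

Expanding each $z_i^\gamma$ in Hermite polynomials of $z_i/\sigma_{ii}^{1/2}$ gives $L=\mu+\sum_{j=1}^\gamma H_j$, where $H_j$ collects the terms of degree $j$. For $\rho=(1-\eta^2)^{1/2}$, Mehler's formula gives

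$$E\{L(\rho z+\eta Z)\}=\mu+\sum_{j=1}^\gamma\rho^jH_j(z).\tag{S3}$$

We have $E\{H_j(Z)\}=0$ and $|\partial H_j/\partial z_i|\lesssim1+|z_i|^{\gamma-1}$, so $E\{H_j(Z)^2\}\lesssim p$ by (F2). Also,

$$\mathrm{pr}(|Z|<p^{1/2}/10)\leq\mathrm{pr}(\chi_p^2<p/100)\leq(e^{1/2}/10)^p<1/4.$$

By Markov's inequality, for a suitable $C$ the set

$$\mathcal A=\Big\{y:\ \max_j|H_j(y)|\leq\kappa^Cp^{1/2},\ \ \sum_iy_i^{2\gamma}\leq\kappa^Cp,\ \ |y|\geq p^{1/2}/10\Big\}$$

has probability at least $1/2$. Let $\mathcal G$ be the set of points within distance $2(\kappa K)^{1/2}$ of $\mathcal A$. By (F2),

$$\mathrm{pr}(Z\notin\mathcal G)\leq\alpha^2.\tag{S4}$$

Take $z\in\mathcal G$ with $L(z)\geq\mu+\Delta/2$, and let $y$ be a nearest point of $\mathcal A$. Since $\mu\geq0$, (2) gives $|z|\geq(\Delta/2)^{1/\gamma}\gtrsim K^{1/2}$. It follows that $p^{1/2}\leq10|y|\lesssim|z|$, and so

$$V(z)^2\geq p(|z|^2/p)^{\gamma-1}\gtrsim p\gtrsim V(y)^2.$$

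The mean value theorem now gives

$$|H_j(z)|\lesssim p^{1/2}+|z-y|\{p^{1/2}+V(y)+V(z)\}\lesssim K^{1/2}V(z).$$

Summing over $j$ shows that $\Delta\lesssim K^{1/2}V(z)$.

Combine these bounds with (S2), (S3) and $1-\rho^j\leq j\eta^2$. There is $b=\kappa^C\geq1$ such that, for all these $z$ and all $\eta\leq1/2$, the variable $Y=L(\rho z+\eta Z)-L(z)$ satisfies

$$|E(Y)|\leq b\eta^2K^{1/2}V(z),\qquad \mathrm{sd}(Y)\geq\eta V(z)/b,\qquad V(z)\geq\Delta/(bK^{1/2}).$$

Choose $\eta=c_0/(2b^2K^{1/2})$. By (S1), with probability at least $c_0$,

$$Y\geq\frac{c_0\eta V(z)}{2b}\geq h,\qquad h=\frac{c_0^2\Delta}{4b^4K}.$$

If $Z'$ is an independent copy of $Z$, then $\rho Z'+\eta Z$ has the law of $Z$. Conditioning on $Z'$ and using (S4), we obtain $S(u+h)\geq c_0\{S(u)-\alpha\}$ for $u\geq t-\Delta/2$. As $c_0\leq1/2$,

$$S(u)+\alpha\leq c_0^{-1}\{S(u+h)+\alpha\}\qquad(u\geq t-\Delta/2).\tag{S5}$$

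Choose $C_2$ so that $\lambda/2\geq\max\{h^{-1}\log(1/c_0),\,2K/\Delta\}$. Then

$$S(t-s)\leq c_0^{-1}e^{\lambda s/2}\{S(t)+\alpha\}\qquad(s\geq0).$$

For $s\leq\Delta/2$ this follows by applying (S5) $\lceil s/h\rceil$ times. For larger $s$ the right-hand side is at least $e^K\alpha=1$. The result follows on substituting into

$$E\{w(Z)\}=\int_0^\infty\lambda e^{-\lambda s}S(t-s)\,ds.\tag{S6}$$

□

*Proof of Proposition 3.* By (2), $\tau^{\gamma-2}\gtrsim\Delta/K\gtrsim\Delta^{(\gamma-2)/\gamma}$, which proves the first claim. Take $z\in\mathcal G$ and a nearest point $y\in\mathcal A$. If $|z_i|>\tau$, then $|y_i|>\tau/2$ or $|z_i-y_i|>\tau/2$. The number of such indices is at most

$$(2/\tau)^{2\gamma}\sum_iy_i^{2\gamma}+(2/\tau)^2|z-y|^2\lesssim p\Delta^{-2}+K\Delta^{-2/\gamma}\lesssim1.$$

Now apply (S4). □

### S3. Proofs of Theorem 1 and Proposition 4

**LEMMA S1.** *Let $\gamma\in\Gamma$ and $t\geq0$, and let $\mathcal D$ be a Borel set whose membership can be checked in $Cp$ operations. Under Condition 1, one can estimate $\mathrm{pr}\{|L_\gamma(Z)|\geq t,\ Z\in\mathcal D\}$ to within $\epsilon\max\{F_\gamma(t),\alpha\}$, with probability $3/4$, at the costs in Theorem 1. For $\gamma\in\{1,2,\infty\}$, the cost in Proposition 4 suffices without Condition 1.*

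*Proof. Case 1: $3\leq\gamma<\infty$.* By the symmetry of $Z$, it is enough to treat the event $\mathcal T=\{L\geq t\}\cap\mathcal D$ with error $\epsilon\max\{S(t),\alpha\}$.

If $\Delta\leq c_0p^{1/2}$, use $4/(c_0\epsilon^2)$ plain draws. Otherwise raise $\alpha$, if necessary, to the bound in Proposition 1. If now $\alpha\geq\epsilon/(8p)$, use $32p/\epsilon^3$ plain draws. Chebyshev's inequality justifies both choices. We may therefore assume (2) and $\alpha<\epsilon/(8p)$. Run Steps 1–3 with the indicator of $\mathcal T$ in place of $I(L\geq t)$.

By Proposition 3, the boxes omit probability at most

$$\alpha^2+2p\exp\{-M^2/(2\kappa)\}\leq2\alpha^2\leq\epsilon\alpha/4.$$

On a box $R$, Taylor's theorem gives $\lambda|L-L_R|\leq\lambda m\gamma^2M^{\gamma-2}\ell^2=1$, so $e^{-1}\leq w_R/w\leq e$. Since $w=1$ on $\mathcal T$, the variable averaged in Step 3 lies in $[0,e]$. Moreover, $\mathrm{pr}(Z\in\mathcal T\cap R)=J_Ru_R$, and Proposition 2 gives

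$$\sum_RJ_R\leq4ec_0^{-1}\max\{S(t),\alpha\}.$$

Estimate every $J_R$ to relative error $c_0\epsilon/100$ and every $u_R$ to the same absolute error. The total error, including the omitted probability, is then below $\epsilon\max\{S(t),\alpha\}$.

On $R$, the Hessian of $\lambda L_R$ is diagonal with entries at most $1/\kappa$, while that of $\log\phi_\Sigma$ has eigenvalues at most $-1/\kappa$. This proves the log-concavity claimed in Step 2. By (2),

$$\lambda M^{\gamma-2}\lesssim K^{\gamma/2}/\Delta\lesssim1.$$

Hence $\ell\gtrsim1$. Also, after $R$ is rescaled to the unit cube, $\log(\phi_\Sigma w_R)$ has Lipschitz constant $\Lambda\lesssim Kp^{1/2}$. By (F3), the cost for one box is polynomial in $p$, $\kappa$, $K$, $1/\epsilon$ and the logarithm of the number of boxes.

It remains to count the boxes. If $\tau\geq M$, there is one. Otherwise (2) and Proposition 3 give

$$p\lesssim\Delta^2\lesssim\tau^{2\gamma}\lesssim K^\gamma,\tag{S7}$$

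so their number is at most $(1+2p\lceil M/\ell\rceil)^m\leq K^{\kappa^C}$. This proves the first cost bound. If $K\leq\kappa^{-C}p^{1/\gamma_u}$ with $C$ large, then (S7) is impossible and $\kappa,K\leq p$. This proves the second.

*Case 2: $\gamma\in\{1,\infty\}$.* The event $|L_\gamma|\geq t$ is a union of at most $2p$ half-spaces. Each has a known probability, at most $F_\gamma(t)$, and $Z$ can be sampled exactly conditional on it. For each half-space, estimate to within $\epsilon/(2p)$ the conditional probability of lying in $\mathcal D$ and in no earlier half-space. Multiply by the known probabilities and add.

*Case 3: $\gamma=2$.* After rescaling and rotating, $L_2(Z)=\sum_jd_jg_j^2$, where $g\sim N(0,I)$ and $1=d_1\geq\cdots\geq d_p>0$. Restrict $g$ to $[-M,M]^p$ with $M^2=2\log\{8p/(\epsilon\alpha)\}$, which omits probability at most $\epsilon\alpha/4$. If $t>pM^2$, return zero.

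Otherwise use the weight $w$ with $\lambda=1/2$. Its product with the density of $g$ is log-concave. For $u\geq0$,

$$C^{-1}(1+u)^{-1/2}e^{-u/2}\leq\mathrm{pr}(\chi_1^2\geq u)\leq e^{-u/2}.$$

Conditioning on $g_2,\ldots,g_p$ therefore gives $F_2(t-s)\leq C(1+t)^{1/2}e^{s/2}F_2(t)$ for $0\leq s\leq t$. In particular, $e^{-t/2}\leq C(1+t)^{1/2}F_2(t)$. By (S6), $E(w)\leq C(1+t)^{3/2}F_2(t)$. Apply Step 3 to this single cube, with accuracy $\epsilon/\{C(1+t)^{3/2}\}$. □

*Proofs of Theorem 1 and Proposition 4.* Write $T=T(z)$ and $T_\alpha=\max(T,\alpha)$. Use Lemma S1 with accuracy $\epsilon'$, a small constant multiple of $\epsilon$.

First estimate the individual p-values and take their minimum, truncated to $[0,1]$. This gives $\hat T$ with $|\hat T-T|\leq\epsilon'T_\alpha$.

Next we find thresholds $t_\gamma$ such that

$$|F_\gamma(t_\gamma)-T|\leq C\epsilon'T_\alpha.\tag{S8}$$

Scale the statistics as in Lemma S1, and scale $L_1(Z)$ to unit variance. For $0\leq a\leq b\leq a+1$,

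$$F_\gamma(a)-F_\gamma(b)\leq Cp(b-a)^{1/\max(\gamma_u,2)}.\tag{S9}$$

This is immediate for $\gamma=1$ and follows from a union bound for $\gamma=\infty$. For the other powers, condition on all components except $Z_1$, or except $g_1$ when $\gamma=2$. The remaining variable has density at most one, and the preimage under $x\mapsto x^\gamma$ of an interval of length $b-a$ has measure at most $2(b-a)^{1/\gamma}$.

Bisect an interval $[a,b]$, starting from $a=0$ and a $b$ with $F_\gamma(b)\leq\epsilon'\alpha$ given by Markov's inequality. Move $a$ to the midpoint if the estimate of $F_\gamma$ there is at least $\hat T$, and move $b$ otherwise. This preserves

$$F_\gamma(a)\geq\hat T-C\epsilon'T_\alpha,\qquad F_\gamma(b)\leq\hat T+C\epsilon'T_\alpha.$$

By (S9), either endpoint satisfies (S8) after $C\log\{p\kappa/(\epsilon\alpha)\}$ steps. The factor $\kappa$ enters only through the initial $b$, and is absent for $\gamma\in\{1,2,\infty\}$.

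The event $\mathcal T_\gamma=\{|L_\gamma|\geq t_\gamma\}$ and the event $\{F_\gamma(|L_\gamma|)\leq T\}$ are nested, and the latter has probability $T$. By (S8), the probability of $\bigcup_\gamma\mathcal T_\gamma$ is within $C\epsilon'T_\alpha$ of $P_\Gamma(z)$. Estimate each disjoint piece $\mathcal T_\gamma\setminus\bigcup_{\gamma'<\gamma}\mathcal T_{\gamma'}$ by Lemma S1 and add the results. The total error is at most $C\epsilon'T_\alpha$, and $T_\alpha\leq\max\{P_\Gamma(z),\alpha\}$ by (1). The number of calls to Lemma S1 is absorbed in the stated costs. □

### S4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Throughout, $v$ is sufficiently large. Let the graph have edge set $\mathcal E$ and clique number $\omega$.

*Step 1: a form that encodes $\omega$.* Take $d=v+|\mathcal E|+\gamma-3$ variables, so that $d+2\leq v^2$, and define

$$f(x)=\Big(\prod_{l=1}^{\gamma-3}x'_l\Big)\sum_{\{i,j\}\in\mathcal E}x_ix_jx_{ij}.$$

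Motzkin & Straus (1965) proved that the maximum of $\sum_{\{i,j\}\in\mathcal E}u_iu_j$ over the probability simplex is $(1-1/\omega)/2$. If the vertex and edge variables have norms $a$ and $b$, the Cauchy–Schwarz inequality then shows that the sum in $f$ has maximum $a^2b\{(1-1/\omega)/2\}^{1/2}$. On the unit sphere the best allocation is $a^2=2/\gamma$ and $b^2=(x'_l)^2=1/\gamma$. Thus

$$\max_{|x|=1}f(x)=-\min_{|x|=1}f(x)=\gamma^{-\gamma/2}\{2(1-1/\omega)\}^{1/2}.$$

*Step 2: conversion to a sum of powers.* Choose a monomial of $f$ uniformly, and let $J$ be its set of $\gamma$ variables. Draw $\xi$ from the standard normal density multiplied by $1+\prod_{j\in J}\mathrm{sign}(\xi_j)$. In the expansion of $(\xi^{\mathrm T}x)^\gamma$, only the monomial indexed by $J$ has a nonzero normal integral against this product of signs. Hence

$$E\{(\xi^{\mathrm T}x)^\gamma\}=a_\gamma|x|^\gamma+\gamma!\,(2/\pi)^{\gamma/2}f(x)/|\mathcal E|,$$

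where $a_\gamma\geq0$ is the $\gamma$th standard normal moment. The largest absolute value of this function on the unit sphere is

$$\psi(\omega)=a_\gamma+b_\gamma(1-1/\omega)^{1/2}/|\mathcal E|$$

for a constant $b_\gamma>0$. Put $\beta=v^{-5}$. Since $\psi(k)-\psi(k-1)\geq b_\gamma v^{-4}\geq6\beta$, we can choose a rational $\theta>0$ with

$$\psi(k-1)+2\beta\leq\theta^\gamma\leq\psi(k)-2\beta.$$

In particular, $2\beta\leq\theta^\gamma\leq C$.

Draw $n_0=v^{2\gamma+11}$ independent copies $\xi_i$, and let $U(x)=n_0^{-1}\sum_i(\xi_i^{\mathrm T}x)^\gamma$. The supremum of $|U-EU|$ on the sphere is at most the Frobenius norm of the error in the empirical moment tensor, whose second moment is at most $Cd^\gamma/n_0$. With probability tending to one, this supremum is at most $\beta/2$ and all $|\xi_i|\leq v^2/2$.

Round the $\xi_i$ to $C\log v$ binary places, and replace any of norm above $v^2$ by zero. The rounded vectors can be generated in polynomial time, up to a negligible error in total variation. With probability at least $0{\cdot}99$,

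$$\Big|\max_{|x|=1}|U(x)|-\psi(\omega)\Big|\leq\beta.$$

We work on this event from now on.

*Step 3: two factors that neutralize the other powers.* Let $q=2^{\gamma_u+1}$. Form a list of rows in $\mathbb R^{d+2}$ containing $q^\gamma$ copies of each $(\xi_i^{\mathrm T},0,0)$, together with $q^{2\gamma}n_0$ copies of $(0,\theta/(2q),0)$ and $n_0$ copies of $(0,0,\theta q/2)$. Repeat the whole list until it has $p\in[N,2N]$ rows. Call the resulting matrix $A_0$, and let $s$ be the number of rows of the first type, so that $s\leq p\leq Cs$. For $x=(x_0,y_1,y_2)$,

$$s^{-1}L_j(A_0x)=n_0^{-1}\sum_i(\xi_i^{\mathrm T}x_0)^j+(\theta/2)^j(q^{\gamma-j}y_1^j+q^{j-\gamma}y_2^j).$$

Let $\nu_j$ be the largest absolute value of this expression on the unit sphere. For finite $j\in\Gamma\setminus\{\gamma\}$, taking $y_1=1$ or $y_2=1$ gives $\nu_j\geq2\theta^j$. Since $|x_0|^\gamma+|y_1|^\gamma+|y_2|^\gamma\leq1$, the value $\nu_\gamma$ is the larger of $\max_{|x|=1}|U(x)|$ and $(\theta/2)^\gamma$. Therefore

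$$\omega\geq k\ \Longrightarrow\ \nu_j\geq\theta^j+v^{-C}\ \text{ for all finite }j\in\Gamma,\qquad\quad\omega<k\ \Longrightarrow\ \nu_\gamma\leq\theta^\gamma-\beta.\tag{S10}$$

*Step 4: the testing problem.* Put $\delta=1/(2v^2)$ and $A=\delta A_0$, whose rows have norm at most $1/2$. Let $\Sigma=AA^{\mathrm T}+D^2$, where the diagonal matrix $D$ is chosen to make every $\sigma_{ii}=1$. Then (ii) holds, and $Z=Ag+DW$ for independent standard normal vectors $g$ and $W$. Let $z$ have $s$ entries equal to $\delta\theta r$ and the others zero, where $r\geq v$ is a fixed power of $v$ chosen below. Thus $s^{-1}L_j(z)=(\delta\theta r)^j$.

Write $\|u\|_j=(s^{-1}\sum_i|u_i|^j)^{1/j}$. Then $\|Ax\|_j\leq C|x|$, $\|DW\|_j\leq\|W\|_j$ and $E\|W\|_j\leq C$. If $|x|\leq1$ and $\|u\|_j\leq Cv$, Hölder's inequality gives

$$s^{-1}|L_j(rAx+u)-L_j(rAx)|\leq j(\|rAx\|_j+\|u\|_j)^{j-1}\|u\|_j\leq Cvr^{j-1}.\tag{S11}$$

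Choose $r$ so large that this error is smaller than $(\delta r)^j$ times the margins in (S10). Then choose the constant in the theorem so large that $s\geq(r+1)^\gamma$.

Suppose that $\omega\geq k$. For finite $j\in\Gamma$, let the unit vector $x$ attain $\nu_j$. By the symmetry of the ball and Markov's inequality,

$$\mathrm{pr}(|g-rx|\leq2v)\geq e^{-r^2/2}\,\mathrm{pr}(|g|\leq2v)\geq\tfrac34e^{-r^2/2}.$$

Independently, $\|W\|_j\leq C$ with probability at least $2/3$. On both events, (S10) and (S11) give $|L_j(Z)|\geq L_j(z)$. The p-value for power $j$ is therefore at least $e^{-r^2/2}/2$. The same holds for $j=\infty$, because $\delta\theta\leq1/2$ and that p-value is at least $2\Phi(-r/2)$. By (1), $P_\Gamma(z)\geq e^{-r^2/2}/2$.

Suppose instead that $\omega<k$. The map $W\mapsto\|W\|_\gamma$ is $s^{-1/\gamma}$-Lipschitz. By (F2), outside an event of probability $2e^{-(r+1)^2/2}$ we have $|g|\leq r+1+v$ and $\|W\|_\gamma\leq C$. Then $Z=rAx+u$ with $|x|\leq1$ and $\|u\|_\gamma\leq Cv$, so (S10) and (S11) give $|L_\gamma(Z)|<L_\gamma(z)$. By (1), $P_\Gamma(z)\leq2|\Gamma|e^{-r}e^{-r^2/2}$.

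Taking $\alpha$ to be a power of $1/2$ between $e^{-r^2/2}/8$ and $e^{-r^2/2}/2$ proves (i) and (iii). □

*Proof of Corollary 1.* Comparing a $(1/10,\alpha)$-estimate with $3\alpha/4$ decides the clique problem with probability above $2/3$. Let $C$ be the constant in Theorem 2, taken to be an integer, and put $c=1/(2C)$. The choice $N=v^C$ proves the first claim. For this choice we may take $\kappa=3v^C$, so the time in (i) would be $\exp\{O(v^{1/2}\log v)\}$. For (ii), take $N=\lceil\exp(v^{1/2})\rceil$. Then $\log(1/\alpha)\leq(\log p)^{1/c}$, and time polynomial in $p$ is $\exp\{O(v^{1/2})\}$. Both bounds contradict the hypothesis. □
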